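\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks]{hyperref}
\newtcolorbox{parameterbox}{breakable,colback=white,colframe=black,colbacktitle=black!5,coltitle=black,fonttitle=\bfseries,title={Choice of parameters.},boxrule=0.5pt,arc=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{protocol}[theorem]{Protocol}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bcl}{\beta_{\mathrm{cl}}}
\newcommand{\bghz}{\beta_{\mathrm{GHZ}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}

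\title{Free XOR games with any number of players:\\ GHZ-type strategies and constant-query estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study XOR games in which $n$ players receive independent questions, with no bound on $n$ or on the number of questions. We prove that the entangled bias is attained, up to an additive error $\vep$, by a strategy in which all but $\poly(1/\vep)$ players hold a single qubit of a GHZ-type state and measure it on the equator. As a consequence, an entangled bias that is at least a constant exceeds the classical bias by a factor $O((\pi/2)^n)$, and this is optimal.

We then show that merging the players at random into $\poly(1/\vep)$ coalitions raises the classical, GHZ and entangled biases by at most $\vep$ in expectation. This carries the random coloring theorem of Bao, Helsen and Nguyen from product states to nonlocal games. It follows that each bias can be estimated to additive error $\vep$ with a number of queries that depends only on $\vep$. The number is $\poly(1/\vep)$ for the classical and GHZ biases. It is $2^{\poly(1/\vep)}$ for the entangled bias, for which we claim no bound on the running time. The classical case is a fully tolerant direct sum test over $\mathbb F_2$.
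\end{abstract}

\section{Introduction}
The correlations in a Bell experiment with $n$ parties form a table of exponential size, and the underlying state can be entangled in many inequivalent ways. It is natural to ask how much of this complexity is useful to the parties, and how much of the table must be read to find out.

We consider these questions for \emph{free XOR games}. Player $i$ receives a question $x_i$ from a finite probability space $(X_i,\mu_i)$, independently of the other players, and answers with a sign $a_i$. The payoff is $f(x)a_1\cdots a_n$ for a fixed function $f:X_1\times\cdots\times X_n\to[-1,1]$. The best expected payoff is called the bias. Its classical, GHZ and entangled versions are
\begin{gather*}
\bcl(f)=\max_{a_i:X_i\to\{\pm1\}}\Big|\E f(x)\prod_i a_i(x_i)\Big|,\qquad
\bghz(f)=\max_{|P_i|\equiv1}\Big|\E f(x)\prod_i P_i(x_i)\Big|,\\
\beta^*(f)=\sup_A\Big\|\E f(x)\,A_1(x_1)\otimes\cdots\otimes A_n(x_n)\Big\|.
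\end{gather*}
Here the $P_i$ are complex-valued, and the $A_i(x_i)$ are unitaries on finite-dimensional spaces of arbitrary dimension.

To see that $\beta^*$ is the usual entangled bias, note first that $\pm1$-valued observables are unitaries. Conversely, for unit vectors $\psi,\xi$, the observables $|0\rangle\langle1|\otimes A_i(x_i)+|1\rangle\langle0|\otimes A_i(x_i)^*$ on the state
\begin{equation}\label{eq:ghz}
\tfrac1{\sqrt2}\big(|0^n\rangle|\psi\rangle+|1^n\rangle|\xi\rangle\big)
\end{equation}
produce the correlation $\re\langle\psi,\bigotimes_iA_i(x_i)\xi\rangle$.

For $J\subseteq[n]$, let $\beta^J(f)$ be the supremum in which $A_i$ is scalar for all $i\notin J$. In \eqref{eq:ghz} the vectors $\psi$ and $\xi$ are then held by the players in $J$. Every other player holds one qubit and measures it on the equator of the Bloch sphere. We say that such a strategy is \emph{GHZ-type outside $J$}. Thus $\beta^\varnothing=\bghz$ and $\beta^{[n]}=\beta^*$.

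\begin{center}
\fbox{\begin{minipage}{0.96\linewidth}
Let $f$ be a free XOR game with any number of players, and let $\vep>0$.

\medskip\noindent
\textbf{Problem 1.1 (Structure).} How large must $J$ be to ensure $\beta^J(f)\ge\beta^*(f)-\vep$?

\medskip\noindent
\textbf{Problem 1.2 (Estimation).} Given samples from the $\mu_i$ and query access to $f$, estimate $\bcl(f)$, $\bghz(f)$ or $\beta^*(f)$ to additive error $\vep$, with probability at least $1-\delta$.
\end{minipage}}
\end{center}

\subsection{Results}
Every polynomial below is universal: it depends neither on $n$ nor on the question spaces. Except in Theorem~\ref{thm:estimate}, we need only $\|f\|_2^2=\E|f|^2\le1$. The function $f$ may be complex-valued, but it is taken to be real whenever $\bcl$ appears.

\paragraph{Structure of Entangled Strategies.}
With two questions per player, GHZ strategies are exactly optimal \cite{WW}. With more questions this fails already for two players \cite{BBT}. For three players, general entangled states give an unbounded advantage over classical strategies, whereas GHZ states do not \cite{PWPVJ,BV}. Our first result says that, in a free game and up to additive error, such general entanglement is useful to only a bounded number of players.

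\begin{theorem}[Few players need more than a qubit]\label{thm:junta}
If $\|f\|_2\le1$ and $0<\vep\le1$, there is a set $J\subseteq[n]$ with $|J|\le\poly(1/\vep)$ such that
\[
\beta^*(f)\le\beta^J(f)+\vep .
\]
\end{theorem}

By the separating hyperplane theorem, this is also a statement about quantum correlations. Fix any product distribution on the settings. Then every $n$-party quantum full-correlation function lies within $L^2$ distance $\vep$ of the closed convex hull of the correlations that are GHZ-type outside $\poly(1/\vep)$ parties.

Bannink et al.\ \cite{BBBLL} proved $\bcl\ge(\beta^*)^{2^n}$ for free XOR games. At constant entangled bias, their bound allows an advantage that is doubly exponential in $n$. The examples of Mermin \cite{Mer} and \.Zukowski \cite{Zuk} give a singly exponential advantage, namely $\frac12(\pi/2)^n$ in the latter case. We close this gap.

\begin{corollary}[Optimal advantage at constant bias]\label{cor:bell}
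If $f$ is real, $\|f\|_2\le1$ and $\beta^*(f)\ge\vep$, then
\[
\bghz(f)\ge2^{-\poly(1/\vep)}\qquad\text{and}\qquad\bcl(f)\ge2^{-\poly(1/\vep)}\,(2/\pi)^n .
\]
For $\vep\le1/2$, the base $2/\pi$ cannot be improved.
\end{corollary}

\paragraph{Random Coalitions.}
Bao, Helsen and Nguyen \cite{BHN} showed that grouping the sites of a state into $q$ random blocks barely increases its fidelity with product states. They used this to test product fidelity with a number of copies independent of $n$. We prove the corresponding statement for games. For a partition $C$ of $[n]$, let $f^C$ be the game in which each block is a single player. The members of a block may therefore communicate freely. Clearly no bias decreases.

\begin{theorem}[Random coalitions gain little]\label{thm:color}
Let $\|f\|_2\le1$ and $\beta\in\{\bcl,\bghz,\beta^*\}$. There is $q_0=\poly(1/\vep)$ such that, for every $q\ge q_0$, a uniformly random coloring $C:[n]\to[q]$ satisfies
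\[
\beta(f)\le\E_C\beta(f^C)\le\beta(f)+\vep .
\]
\end{theorem}

The CHSH game shows that $q_0=\Omega(1/\vep)$ is necessary.

\paragraph{Estimation.}
Subsampling theorems are known for dense tensors \cite{AFKK} and for the classical value of free games \cite{AIM}. The number of entries they read grows with the order of the tensor, that is, with the number of players. For XOR games we remove this dependence, and we also treat entangled players.

\begin{theorem}[Constant-query estimation]\label{thm:estimate}
Let $|f|\le1$. Problem 1.2 can be solved with $\poly(1/\vep)\log(2/\delta)$ nonadaptive queries for $\bcl$ and $\bghz$, and with $2^{\poly(1/\vep)}\log(2/\delta)$ nonadaptive queries for $\beta^*$.
\end{theorem}

The distance from a function $F:\prod_iX_i\to\mathbb F_2$ to the nearest direct sum $\sum_iF_i(x_i)$ is $\frac12(1-\bcl((-1)^F))$. Hence Theorem~\ref{thm:estimate} is a fully tolerant direct sum test for all alphabets and all product distributions. Earlier tests for general alphabets handle distance close to zero \cite{DG}, or detect correlation with a product function multiplied by a low-degree function \cite{BKLM}.

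Our exponents are large, and we have not optimized them. The error is additive, so the theorems say nothing about biases below $\vep$. For $\beta^*$ we bound queries only: the estimator returns the entangled bias of a game of bounded size, and we give no algorithm for computing that number.

\subsection{Technical Overview}
\paragraph{Random Coloring.}
Following \cite{BHN}, we refine the blocks one at a time and charge each loss to the two-copy product test. In their setting the best response of a block is a top eigenvector, so the loss is quadratic in the distance to a product state. In a game the best response attains an $L^1$ norm, and the loss may be linear, which is too much to sum. We fix this by always refining a block whose conditional payoff has nearly constant modulus. This proves Theorem~\ref{thm:color} for $\bcl$ and $\bghz$.

\paragraph{Reduction to Low Degree.}
A strategy with noticeable bias nearly preserves a subspace of bounded dimension. Since different players commute, this subspace splits into pieces on which their operators act as phases, with bounded total error. It follows that $f$ may be replaced by a few terms of the form (product phase) $\times$ (low-degree function).

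The same form appears in the inverse theorem of Bhangale, Khot, Liu and Minzer \cite{BKLM}, with doubly exponential bounds that depend on the alphabet. The operator structure available here gives a different proof, with polynomial bounds.

\paragraph{Approximate Commutation.}
For a low-degree game, we show that the operators of any set of low-influence players almost commute. They can therefore be measured jointly and replaced by scalars. This step is in the spirit of the mean-field approximation of \cite{BH}, although here every term of the payoff acts on all players. We apply it to each class of a random coloring, and then use the scalar coloring theorem to turn the classes back into individual players. This proves Theorem~\ref{thm:junta}. Applying that theorem to $f^C$ then leads to Theorem~\ref{thm:color} for $\beta^*$.

\subsection{Use of AI Tools}
This paper, including its proofs, was produced by an AI model. It has not been refereed.

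\section{Preliminaries}
\subsection{Basic Notation}
Inner products are linear in the second argument. We write $\|\cdot\|$ for the operator norm and for the norm of a vector, and $\hs{\cdot}$ for the Hilbert--Schmidt norm. A \emph{product phase} is a function $P(x)=\prod_iP_i(x_i)$ with $|P_i|\equiv1$. Multiplying $f$ by a product phase does not change any $\beta^J(f)$.

Let $f=\sum_{T\subseteq[n]}f_T$ be the orthogonal (Efron--Stein) decomposition, and let $f^{\le D}$ be the sum of the terms with $|T|\le D$. We say that $f$ has degree at most $D$ if $f=f^{\le D}$. Put
\[
\Inf_i(f)=\|f-\E_if\|_2^2=\sum_{T\ni i}\|f_T\|_2^2,\qquad \Inf(f)=\sum_i\Inf_i(f),
\]
where $\E_i$ averages over $x_i$. Then $\|f-f^{\le D}\|_2^2\le\Inf(f)/D$. The quantity $2\Inf_i(f)$ is the mean squared change of $f$ when $x_i$ is resampled. Hence $\Inf^{1/2}$ is subadditive under sums, and under products of functions bounded by $1$.

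A \emph{strategy} is a function $A(x)=\bigotimes_iA_i(x_i)$ in which each $A_i(x_i)$ is a contraction. By convexity, allowing contractions in place of unitaries changes no bias. For any operator-valued function $M$ we write $M[u]=\E u(x)M(x)$. Part (ii) below is the standard Tsirelson-type bound.

\begin{lemma}\label{lem:bessel}
\begin{enumerate}[label=(\roman*)]
\item If the Gram matrix of the functions $u_a$ has norm at most $\lambda$, then $\sum_aM[u_a]^*M[u_a]\le\lambda\E M^*M$ and $\sum_aM[u_a]M[u_a]^*\le\lambda\E MM^*$. In particular, $\beta^*(f)\le\|f\|_2$.
\item Let $f=\sum_as_au_a\otimes v_a$ be a Schmidt decomposition across a cut. If $M$ and $N$ are contraction-valued functions on the two sides, then $\|(M\otimes N)[f]\|\le\max_as_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Bessel's inequality for the vector-valued functions $M(x)\xi$ and $M(x)^*\xi$. For (ii), a matrix element is at most $\sum_as_a\|M[u_a]^*\psi\|\,\|N[v_a]\xi\|$ in absolute value. Apply Cauchy--Schwarz and (i).
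\end{proof}

\subsection{The Two-copy Product Test}
View $f$ as a vector in $\bigotimes_iL^2(X_i)$. The $n$ operators that swap one site between two copies commute. Let $R_T$ project onto their joint eigenspace on which exactly the swaps in $T$ equal $-1$, and put
\[
w_f(T)=\|R_T(f\otimes f)\|_2^2 .
\]
This is a measure on the subsets of $[n]$. It has mass $\|f\|_2^4$ and vanishes on sets of odd size. For a unit vector, $w_f(\varnothing)$ is the acceptance probability of the product test \cite{HM}.

Call $T$ \emph{$C$-even} if it meets every block of $C$ in an even number of sites, and define
\[
\Gamma_C(f)=w_f\{T\ne\varnothing:\ T\text{ is $C$-even}\}.
\]
In the next lemma, part (i) is from \cite{BHN}. Part (iii) is the bound of \cite{SW}; see also \cite{BJW}. We repeat its proof because we also need it over $\mathbb R$.

\begin{lemma}\label{lem:test}
\begin{enumerate}[label=(\roman*)]
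\item A fixed nonempty set is $C$-even with probability at most $1/q$ over a random $q$-coloring $C$.
\item Let $h=\E[fg\mid x_U]$, where $g$ depends only on $x_{U^c}$ and $\|g\|_2\le1$. For $T\subseteq U$, we have $w_h(T)\le\sum_{T'\subseteq U^c}w_f(T\cup T')$. If $g$ is a product across a partition $C$ of $U^c$, the sum may be restricted to $C$-even sets $T'$.
\item For every $h$ there is a product function $p$, real if $h$ is real, such that $\|h-p\|_2\le\|h\|_2$ and $\|h\|_2^2\,\|h-p\|_2^2\le3\,w_h\{T\ne\varnothing\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given the colors of all but one element, at most one color for the last element works.

(ii) The vector $R_T(h\otimes h)$ is obtained by integrating $\sum_{T'}R_{T\cup T'}(f\otimes f)$ against $g\otimes g$. This operation does not increase norms. Only sets with $R_{T'}(g\otimes g)\ne0$ contribute, and these are $C$-even when $g$ is a product across $C$.

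(iii) Assume $\|h\|_2=1$. Let $Z=w_h(\varnothing)$, and let $F$ be the largest squared overlap of $h$ with a unit product vector over the field in question. We show $Z\le(2+F^2)/3$ by induction on the number of sites. The case of one site is trivial.

Take a Schmidt decomposition $h=\sum_j\sqrt{\lambda_j}\,a_j\otimes b_j$ at the first site, with $\lambda_1$ largest. Symmetrizing the first site gives
\[
Z(h)\le\sum_j\lambda_j^2Z(b_j)+\sum_{j<l}\lambda_j\lambda_l .
\]
Apply the induction hypothesis to $b_1$, and use $\lambda_1F(b_1)\le F$ and $Z(b_j)\le1$. This yields
\[
Z\le\frac{F^2}3+\frac12+\frac16\Big(\lambda_1^2+3\sum_{j\ge2}\lambda_j^2\Big).
\]
The bracket is at most $\lambda_1^2+3(1-\lambda_1)\min\{\lambda_1,1-\lambda_1\}\le1$, which completes the induction. The best product approximation $p$ satisfies $\|h-p\|_2^2=1-F\le3(1-Z)$.
\end{proof}

\section{Random Coloring for Classical and GHZ Strategies}\label{sec:scalar}
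The following bound holds for every partition. By Lemma~\ref{lem:test}(i) we have $\E_C\Gamma_C(f)\le1/q$. Together with Jensen's inequality, the bound therefore implies Theorem~\ref{thm:color} for $\bcl$ and $\bghz$.

\begin{theorem}\label{thm:scalar}
Let $\|f\|_2\le1$, let $C$ have at most $q$ blocks, and let $\beta\in\{\bcl,\bghz\}$. Then
\[
\beta(f^C)\le\beta(f)+3\big(\Gamma_C(f)\log(eq)\big)^{1/8}.
\]
\end{theorem}
\begin{proof}
We split the blocks into singletons one at a time. Suppose that the current partition is $C'$ and that $r$ blocks remain to be split. Let $g=\prod_Bg_B$ be an optimal strategy for $C'$, with $\E fg=b=\beta(f^{C'})$. We may assume $b>0$.

Put $h_B=\E[f\prod_{B'\ne B}g_{B'}\mid x_B]$. By optimality,
\[
|h_B|=h_Bg_B=\E[fg\mid x_B].
\]
These functions have mean $b$. Their centered versions are projections of $fg$ onto mutually orthogonal subspaces, so $\sum_B\Var|h_B|\le1$. Choose a remaining block $B$ with $\Var|h_B|\le1/r$. Write $h=h_B$, and let $C''$ be the partition obtained by splitting $B$.

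Let $\gamma=\Gamma_{C'}(f)-\Gamma_{C''}(f)$. This is the weight of the $C'$-even sets that meet $B$. By Lemma~\ref{lem:test}(ii), $w_h\{T\ne\varnothing\}\le\gamma$. Since $\|h\|_2\ge b$, Lemma~\ref{lem:test}(iii) gives a product function $p$ with $\|h-p\|_2^2\le3\gamma/b^2$.

Let the players in $B$ use a product phase $a$ with $pa=|p|$. In the real case, $a$ is a product of signs. For $z=ha$ we have $\big|z-|z|\big|\le2|h-p|$, and so
\[
|z|-\re z=\frac{\big|z-|z|\big|^2}{2|z|}\le\min\Big\{2|h-p|,\ \frac{2|h-p|^2}{|h|}\Big\}.
\]
Use the second bound where $|h|\ge b/2$. Use the first on the complement, which has probability at most $4/(rb^2)$ by Chebyshev's inequality. With $b''=\beta(f^{C''})$, we get
\[
b-b''\le\frac{4\|h-p\|_2^2}b+\frac{4\|h-p\|_2}{b\sqrt r}.
\]
Since $b\le1$, it follows that
\[
b^4-b''^4\le4b^3(b-b'')\le48\gamma+28\sqrt{\gamma/r}.
\]
The values of $\gamma$ sum to at most $\Gamma_C(f)\le1$, and $\sum_{r\le q}1/r\le\log(eq)$. By Cauchy--Schwarz,
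\[
\beta(f^C)^4-\beta(f)^4\le76\big(\Gamma_C(f)\log(eq)\big)^{1/2}.
\]
Taking fourth roots finishes the proof.
\end{proof}

\section{The Structure of Entangled Strategies}
In this section we prove Theorem~\ref{thm:junta} and Corollary~\ref{cor:bell}. The first two subsections reduce the problem to games of low degree, and the third treats such games.

\subsection{Finding a Product Phase}
\begin{lemma}\label{lem:center}
Suppose that $\|f\|_2\le1$ and $\beta^*(f)>\vep$. Then there are a product phase $P$ and a function $L$ such that
\[
|L|\le1,\qquad \Inf(L)=O(\vep^{-16}),\qquad |\E fPL|\ge\vep^2/4 .
\]
\end{lemma}
\begin{proof}
Choose a unitary strategy $A$ and a unit vector $\psi$ with $\|A[f]^*\psi\|\ge\vep$. Let $U_i=A_i(x)^*A_i(y)$, where $x,y\sim\mu_i$ are independent.

\emph{Step 1: a nearly invariant subspace.}
Put $\tau=\psi\psi^*$ and $\Phi_i(Y)=\E A_i^*YA_i$, and let $\sigma=\Phi_1\cdots\Phi_n(\tau)$. This is a density operator. The maps $S_i=\Phi_i^*\Phi_i$ are commuting positive contractions on Hilbert--Schmidt space. By unitarity,
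\[
\E\hs{[U_i,\sigma]}^2=2\hs{\sigma}^2-2\hs{\Phi_i^*\sigma}^2=2\Big\langle\tau,(1-S_i)\prod_jS_j\,\tau\Big\rangle .
\]
For numbers $s_j\in[0,1]$ we have $\sum_i(1-s_i)\prod_js_j\le1$. Hence
\begin{equation}\label{eq:energy}
\sum_i\E\hs{[U_i,\sigma]}^2\le2 .
\end{equation}

Let $R=8/\vep^2$. At most $R$ eigenvalues of $\sigma$ are at least $1/R$. So $[1/R,2/R]$ contains an open interval of length $1/(2R^2)$ without eigenvalues. Let $\Pi_0$ project onto the eigenvalues above this interval. Its rank is at most $R$. Comparing entries in an eigenbasis of $\sigma$ turns \eqref{eq:energy} into
\[
\sum_i\E\hs{[U_i,\Pi_0]}^2\le8R^4 .
\]
By Cauchy--Schwarz, $|\langle\psi,A[f]\xi\rangle|^2\le\langle\xi,\sigma\xi\rangle$ for all $\xi$. Thus $\|\Pi_0^\perp A[f]^*\psi\|^2\le\vep^2/4$. Every orthonormal basis of the range of $\Pi_0$ therefore contains a vector $\xi$ with
\begin{equation}\label{eq:overlap}
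|\langle\psi,A[f]\xi\rangle|\ge\sqrt{3\vep^2/(4R)}\ge\vep^2/4 .
\end{equation}

\emph{Step 2: splitting the subspace.}
Let $H_i$ equal $\re U_i$ or $\im U_i$, each with probability $1/2$. For a projector $\Pi\le\Pi_0$, let $M_i$ be the traceless part of $\Pi H_i\Pi$, as an operator on the range of $\Pi$. Define
\[
\Lambda(\Pi)=\sum_i\E\hs{\Pi^\perp H_i\Pi}^2,\qquad V(\Pi)=\sum_i\E\hs{M_i}^2 .
\]
Step 1 gives $\Lambda(\Pi_0)\le4R^4$. We claim that if $V=V(\Pi)>0$, then $\Pi$ is a sum of nonzero projectors $\Pi_1,\Pi_2$ with
\begin{equation}\label{eq:split}
\Lambda(\Pi_1)+\Lambda(\Pi_2)\le\Lambda+4R^3(\Lambda^2/V+1),\qquad\text{where }\Lambda=\Lambda(\Pi).
\end{equation}

Let primes denote independent copies. For $i\ne j$, the operators $H_i$ and $H_j'$ commute, so
\[
\hs{[M_j',M_i]}\le2\hs{\Pi^\perp H_i\Pi}\hs{\Pi^\perp H_j'\Pi}.
\]
For $i=j$, we use $\|H_i\|\le1$ to get $\hs{[M_i',M_i]}\le2\hs{M_i'}$. Let $G=\sum_j\pm M_j'$ with independent random signs. Then $\E\hs{G}^2=V$ and $\sum_i\E\hs{[G,M_i]}^2\le4\Lambda^2+4V$. We can therefore fix a nonzero traceless Hermitian $G$ with
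\[
\sum_i\E\hs{[G,M_i]}^2\le4(\Lambda^2/V+1)\hs{G}^2 .
\]
Two consecutive eigenvalues of $G$ differ by at least $\hs{G}/R^{3/2}$. Let $\Pi_1$ and $\Pi_2$ be the spectral projectors on the two sides of this gap. Then
\[
\hs{[G,M_i]}^2\ge2R^{-3}\hs{G}^2\hs{\Pi_1H_i\Pi_2}^2 .
\]
Since $\Lambda(\Pi_1)+\Lambda(\Pi_2)=\Lambda+2\sum_i\E\hs{\Pi_1H_i\Pi_2}^2$, this proves \eqref{eq:split}.

Starting from $\Pi_0$, keep splitting any piece with $V>4R^4\Lambda$. By \eqref{eq:split}, each split multiplies $4R^4+\sum_{\text{pieces}}\Lambda$ by at most $1+1/R$. There are fewer than $R$ splits. At the end, every piece has $\Lambda=O(R^4)$ and $V=O(R^8)$.

\emph{Step 3: the phase.}
Choose a unit vector $\xi$ that satisfies \eqref{eq:overlap} and lies in a single piece $\Pi$. The variance of $H_i$ in the state $\xi$ is at most $\hs{\Pi^\perp H_i\Pi}^2+\hs{M_i}^2$. The variances of $\re U_i$ and $\im U_i$ add up to $1-|\langle\xi,U_i\xi\rangle|^2$. Hence there are questions $x_i^0$ such that the functions $c_i(y)=\langle A_i(x_i^0)\xi,A_i(y)\xi\rangle$ satisfy
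\[
\sum_i\E(1-|c_i|^2)=O(R^8).
\]
Write $c_i=|c_i|P_i$ with $|P_i|\equiv1$, and put $L(x)=\overline{P(x)}\langle\psi,A(x)\xi\rangle$. Replacing the factor $\overline{P_i}A_i$ by $A_i(x_i^0)$ gives a function that does not depend on $x_i$. Therefore
\[
\Inf_i(L)\le\E_y\big\|\overline{P_i(y)}A_i(y)\xi-A_i(x_i^0)\xi\big\|^2=2\E(1-|c_i|).
\]
So $\Inf(L)=O(R^8)=O(\vep^{-16})$. Finally, $\E fPL=\langle\psi,A[f]\xi\rangle$, and \eqref{eq:overlap} applies.
\end{proof}

\subsection{Reduction to Low Degree}
We use the following notation here and in the next subsection. Fix $D\ge1$ and put $t=\sqrt{D/(D+1)}$. For a strategy $A$ and a function $u$ of degree at most $D$, define
\[
\bar A_i=\E A_i,\qquad A_i^t=\bar A_i+t(A_i-\bar A_i),\qquad\tilde u=\sum_Tt^{-|T|}u_T .
\]
Then
\begin{equation}\label{eq:noise}
\begin{gathered}
A[u]=A^t[\tilde u],\qquad\|\tilde u\|_2^2\le e\|u\|_2^2,\qquad\Inf_i(\tilde u)\le e\Inf_i(u),\\
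\E(A_i^t)^*A_i^t\le I-\frac{I-\bar A_i^*\bar A_i}{D+1}.
\end{gathered}
\end{equation}
The last inequality also holds for the adjoint strategy.

For product phases $P,P'$, let $d(P,P')=\sum_i(1-|\langle P_i,P_i'\rangle|)$. Note that $\Inf(P\overline{P'})\le2d(P,P')$. Distant phases give almost orthogonal operators.

\begin{lemma}\label{lem:orth}
Let $u,u'$ have degree at most $D$ and norm at most $1$. For every strategy $A$, the operators $B=A[Pu]$ and $B'=A[P'u']$ satisfy
\[
\|BB'^*\|,\ \|B^*B'\|\le\exp\Big(1-\frac{d(P,P')}{2D+2}\Big).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:noise} and Lemma~\ref{lem:bessel}(i) to the strategy $(P_iA_i)_i$. This gives
\[
B^*B\le e\bigotimes_iG_i,\qquad G_i=I-\frac{I-A_i[P_i]^*A_i[P_i]}{D+1}.
\]
Define $G_i'$ in the same way. It follows that $\|BB'^*\|\le e\prod_i\|G_i^{1/2}G_i'^{1/2}\|$.

The Gram matrix of $P_i,P_i'$ has norm $1+|\langle P_i,P_i'\rangle|$. By the operator arithmetic--geometric mean inequality and Lemma~\ref{lem:bessel}(i),
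\[
\|G_i^{1/2}G_i'^{1/2}\|\le\tfrac12\|G_i+G_i'\|\le1-\frac{1-|\langle P_i,P_i'\rangle|}{2D+2}.
\]
This proves the first bound. The second follows by passing to the adjoint strategy.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\|f\|_2\le1$ and $m=\lceil16/\vep^4\rceil$. There are at most $m$ product phases $P_\kappa$, and functions $u_\kappa$ of degree $\poly(1/\vep)$ with $\|u_\kappa\|_2\le m$, such that every strategy $A$ satisfies
\[
\Big|\,\|A[f]\|-\max_\kappa\|A[P_\kappa u_\kappa]\|\,\Big|\le5\vep .
\]
\end{lemma}
\begin{proof}
We decompose $f$ greedily, as in \cite{FK}. Start with $f'=f$. While $\beta^*(f')>\vep$, take $P$ and $L$ from Lemma~\ref{lem:center}, and subtract $(\E f'PL)\overline{PL}$ from $f'$. Each step lowers $\|f'\|_2^2$ by at least $\vep^4/16$. After renaming and padding with zero terms,
\[
f=\sum_{l=1}^mP_lL_l+f',\qquad\beta^*(f')\le\vep,\quad|L_l|\le1,\quad\Inf(L_l)=O(\vep^{-16}).
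\]

Choose $D=\poly(1/\vep)$ so that $\sum_l\|L_l-L_l^{\le D}\|_2\le\vep$. Put $\Delta=(2D+2)\log(em^4/\vep^2)$, and join $l$ to $l'$ when $d(P_l,P_{l'})\le\Delta$. For a connected component $\kappa$ of this graph, let $B_\kappa=\sum_{l\in\kappa}A[P_lL_l^{\le D}]$. Let $B=\sum_\kappa B_\kappa$. By Lemma~\ref{lem:orth}, distinct components satisfy
\[
\|B_\kappa B_{\kappa'}^*\|,\ \|B_\kappa^*B_{\kappa'}\|\le\vep^2/m^2 .
\]
The Cotlar--Stein lemma \cite[Chapter VII]{Ste} states that
\[
\|B\|\le\max_\kappa\sum_{\kappa'}\max\{\|B_\kappa B_{\kappa'}^*\|,\|B_\kappa^*B_{\kappa'}\|\}^{1/2}.
\]
Hence $\|B\|\le\max_\kappa\|B_\kappa\|+\vep$. In the other direction, $\|B_\kappa\|^2\le\|BB_\kappa^*\|+\vep^2$, which gives $\|B_\kappa\|\le\|B\|+\vep$. Put $F_\kappa=\sum_{l\in\kappa}P_lL_l$. Accounting for $f'$, and twice for the truncation, we obtain
\[
\Big|\,\|A[f]\|-\max_\kappa\|A[F_\kappa]\|\,\Big|\le4\vep .
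\]

Let $P_\kappa$ be one of the phases in the component $\kappa$. Following a path in the graph writes each $P_l\overline{P_\kappa}$, for $l\in\kappa$, as a product of fewer than $m$ phases of total influence at most $2\Delta$. Thus $\Inf(F_\kappa\overline{P_\kappa})\le\poly(1/\vep)$. Truncating $F_\kappa\overline{P_\kappa}$ at degree $\poly(1/\vep)$ gives $u_\kappa$, at a further cost of $\vep$.
\end{proof}

\subsection{Players of Low Influence}
The next bound is the main step. It depends neither on the number of players nor on their dimensions.

\begin{lemma}[Approximate commutation]\label{lem:commute}
Let $A,A'$ be strategies on the same spaces with $\E A_i=\E A_i'=\bar A_i\ge0$ for every $i$. Let $u,v$ have degree at most $D$, norm at most $1$, and all influences at most $\eta$. Then
\[
\big\|[A[u],A'[v]]\big\|\le16(D+1)\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Let $x,y$ be independent. Write $a_j=A_j^t(x_j)$, $b_j=(A_j')^t(y_j)$ and $W(x,y)=\tilde u(x)\tilde v(y)$. Exchanging the order at one site at a time gives
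\[
[A[u],A'[v]]=\sum_i\E\,W\,\mathsf L_i[a_i,b_i]\mathsf R_i,
\]
where
\[
\mathsf L_i=\prod_{j<i}a_j\prod_{j>i}b_j,\qquad\mathsf R_i=\prod_{j<i}b_j\prod_{j>i}a_j .
\]
We have $\E[a_i,b_i]=[\bar A_i,\bar A_i]=0$. So in the $i$-th term we may subtract from $W$ its average over $(x_i,y_i)$. By \eqref{eq:noise}, what remains of $W$ has norm at most $e\sqrt{2\eta}$.

Put $Y_j=I-\bar A_j^2$ and
\[
Z_i=Y_i\prod_{j\ne i}\Big(I-\frac{Y_j}{D+1}\Big).
\]
The $Y_j$ commute, and $\sum_ip_i\prod_{j\ne i}(1-p_j)\le1$ for all $p_j\in[0,1]$. Hence $\sum_iZ_i\le(D+1)I$. Next,
\[
\E(a_i-I)^*(a_i-I)\le(I-\bar A_i)^2+Y_i\le2Y_i,
\]
and the same holds with $a_i^*$, $b_i$ or $b_i^*$ in place of $a_i$.

Write $[a_i,b_i]=(a_i-I)(b_i-I)-(b_i-I)(a_i-I)$, and fix unit vectors $\psi,\xi$. The random vectors $(a_i-I)^*\mathsf L_i^*\psi$ and $(b_i-I)\mathsf R_i\xi$ depend on disjoint variables, so they are independent. By \eqref{eq:noise}, their mean squared norms are at most $2\langle\psi,Z_i\psi\rangle$ and $2\langle\xi,Z_i\xi\rangle$. The other half of the commutator is handled in the same way. Therefore
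\[
\big\|\langle\psi,\mathsf L_i[a_i,b_i]\mathsf R_i\xi\rangle\big\|_2\le4\sqrt{\langle\psi,Z_i\psi\rangle\langle\xi,Z_i\xi\rangle}.
\]
Summing over $i$ with Cauchy--Schwarz gives the bound $4e\sqrt{2\eta}\,(D+1)$.
\end{proof}

Almost commuting observables can be measured jointly with little disturbance. This idea is standard; see for example \cite{Has}. We need the following form.

\begin{lemma}\label{lem:measure}
Let $N_1,\dots,N_k$ be Hermitian operators with $\|[N_a,N_b]\|\le\zeta$, where $\zeta>0$. Let $S_1,\dots,S_k$ be contractions on another space. Then there is a density operator $\omega$ such that
\[
\Big\|\sum_aN_a\otimes S_a\Big\|\le\Big\|\sum_a\Tr(\omega N_a)S_a\Big\|+4k^2\sqrt\zeta .
\]
\end{lemma}
\begin{proof}
Let $\varphi^2$ be the centered Gaussian density of variance $\zeta$. Define an isometry $V_b$, which adds a real pointer $z_b$, by $(V_bv)(z_b)=\varphi(z_b-N_b)v$. It commutes with $N_b$, and $\|(z_b-N_b)V_b\|=\sqrt\zeta$.

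After a Fourier transform, $V_b$ acts as $\hat\varphi(p)e^{-ipN_b}$, where $|\hat\varphi|^2$ has variance $1/(4\zeta)$. Since $\|[N_a,e^{-ipN_b}]\|\le|p|\zeta$, we get $\|N_aV_b-V_bN_a\|\le\sqrt\zeta/2$. Hence $V=V_k\cdots V_1$ satisfies
\[
\|VN_a-z_aV\|\le2k\sqrt\zeta,\qquad\|N_aV-z_aV\|\le2k\sqrt\zeta .
\]

Let $\xi$ be a unit vector attaining the norm of $\sum_aN_a\otimes S_a$. Put $\xi_z=(V\xi)(z)$, and let $\omega_z$ be the normalized reduced state of $\xi_z$ on the first space. Then
\[
|z_a-\Tr(\omega_zN_a)|\,\|\xi_z\|\le\|(N_a-z_a)\xi_z\| .
\]
So $VN_a\xi$ is within $4k\sqrt\zeta$ of the vector $z\mapsto\Tr(\omega_zN_a)\xi_z$. Apply $S_a$ and sum over $a$. The resulting vector has norm at most $\max_\omega\|\sum_a\Tr(\omega N_a)S_a\|$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lowdeg}
If $u$ has degree at most $D$ and $\|u\|_2\le1$, then $\beta^*(u)\le\beta^J(u)+4\vep$ for some set $J$ with $|J|\le\poly(D/\vep)$.
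\end{lemma}

\begin{parameterbox}
Choose $q=\poly(1/\vep)$ with $3(\log(eq)/q)^{1/8}\le\vep$, and put $R=\lceil q^2/\vep^2\rceil$. Define $\zeta$ and $\eta$ by
\[
16R^2\sqrt\zeta=\vep/q,\qquad16(D+1)\sqrt\eta=\zeta .
\]
Let $J=\{i:\Inf_i(u)>\eta\}$. Since $\Inf(u)\le D$, we have $|J|\le D/\eta=\poly(D/\vep)$.
\end{parameterbox}

\begin{proof}
By Lemma~\ref{lem:test}(i), some $q$-coloring $C$ of $J^c$ satisfies
\begin{equation}\label{eq:goodC}
w_u\{T:\ T\setminus J\text{ is nonempty and $C$-even}\}\le1/q .
\end{equation}
Let $A$ be any strategy. Multiplying each $A_i$ by a fixed unitary does not change $\|A[u]\|$. By polar decomposition, we may therefore assume $\E A_i\ge0$.

We replace the operators of each color class $S$ in turn by a scalar function of $x_S$. Let $N$ be the current contraction-valued function outside $S$. Take a Schmidt decomposition $u=\sum_as_au_a\otimes v_a$ across $S$ and its complement, with the $s_a$ decreasing. By Lemma~\ref{lem:bessel}(ii), the terms with $a>R$ contribute at most $R^{-1/2}\le\vep/q$. This holds both before and after the replacement.

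Each function $s_au_a=\E[u\overline{v_a}\mid x_S]$ has norm at most $1$, degree at most $D$, and influences at most $\eta$. Let $A_S=\bigotimes_{i\in S}A_i$, and apply Lemma~\ref{lem:commute} to $A_S$ and its adjoint. It shows that the real and imaginary parts of the operators $A_S[s_au_a]$, for $a\le R$, have pairwise commutators of norm at most $\zeta$.

Now apply Lemma~\ref{lem:measure}, with $k=2R$, to $\sum_{a\le R}A_S[s_au_a]\otimes N[v_a]$. It lets us replace $A_S$ by $\phi_S(x_S)=\Tr(\omega A_S(x_S))$ at a cost of $\vep/q$. Note that $|\phi_S|\le1$.

Each class costs at most $3\vep/q$ in total. After all classes have been replaced, there is a matrix element $g(x_J)=\langle\psi,A_J(x_J)\xi\rangle$ such that $h=\E[ug\mid x_{J^c}]$ satisfies
\[
\|A[u]\|\le\Big|\E h\prod_S\phi_S\Big|+3\vep\le\bghz(h^C)+3\vep .
\]
By Lemma~\ref{lem:test}(ii) and \eqref{eq:goodC}, $\Gamma_C(h)\le1/q$. Theorem~\ref{thm:scalar} then gives
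\[
\bghz(h^C)\le\bghz(h)+\vep\le\beta^J(u)+\vep .\qedhere
\]
\end{proof}

\subsection{The Structure Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Take $P_\kappa$ and $u_\kappa$ from Lemma~\ref{lem:reduce}. Apply Lemma~\ref{lem:lowdeg} to each $u_\kappa/m$ with parameter $\vep/(4m)$, and let $J$ be the union of the resulting sets. Then $|J|\le\poly(1/\vep)$. Lemma~\ref{lem:reduce} holds for each strategy separately, so
\[
\beta^*(f)\le\max_\kappa\beta^*(P_\kappa u_\kappa)+5\vep\le\max_\kappa\beta^J(P_\kappa u_\kappa)+6\vep\le\beta^J(f)+11\vep .
\]
Rescaling $\vep$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bell}]
By Theorem~\ref{thm:junta}, after relabeling the players, we have $|\E fPg|\ge\vep/2$. Here $P$ is a product phase and
\[
g=\langle\psi,A_1(x_1)\cdots A_r(x_r)\xi\rangle,\qquad1\le r\le\poly(1/\vep).
\]
Put $\theta=(\vep/4r)^2$. Let $\Pi_c$ project onto the eigenvalues at least $\theta$ of $\E(A_1\cdots A_c)^*\psi\psi^*(A_1\cdots A_c)$. Its rank is at most $1/\theta$.

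Insert $\Pi_c$ after $A_c$, in the order $c=r-1,\dots,1$. Each insertion changes $g$ by at most $\sqrt\theta$ in $L^2$. Expanding the projectors writes the result as a sum of at most $\theta^{-r}$ products of one-variable functions bounded by $1$. Hence $\bghz(f)\ge\theta^r\vep/4$.

For $|z|=1$ and $\omega$ uniform on the unit circle, we have $z=\frac\pi2\E_\omega\,\omega\operatorname{sgn}\re(z\bar\omega)$. Applying this identity to each player gives $\bghz(f)\le(\pi/2)^n\bcl(f)$.

For optimality, take the game $f=\cos(x_1+\cdots+x_n)$ of \cite{Zuk}, with each $x_i$ uniform on $k\ge3$ equally spaced angles. The phases $e^{ix_i}$ give bias $1/2$. The classical bias is at most $\max_a|\E a(x)e^{ix}|^n$, which tends to $(2/\pi)^n$ as $k\to\infty$.
\end{proof}

\section{A Constant-Query Estimator}
\subsection{Random Coloring for Entangled Strategies}
By Theorem~\ref{thm:junta}, only a few coalitions need operators. We show that in each of these coalitions a single member can do the work.

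\begin{proof}[Proof of Theorem~\ref{thm:color} for $\beta^*$]
Let $r\ge1$ be an integer bound on $|J|$ in Theorem~\ref{thm:junta}. Call a set $T$ \emph{hidden} if two of its elements share a color and at most $r$ colors occur in it an odd number of times.

A fixed set $T$ is hidden with probability at most $8r^2/q$. If $|T|\le r$, this follows from the probability of a collision. Otherwise, expose the colors of all but $r+1$ elements, and let $O$ be the set of colors seen an odd number of times. For $T$ to be hidden, we need $|O|\le2r+1$. We also need one of the remaining elements to land in $O$ or to collide with another remaining element. This has probability at most $(r+1)(3r+1)/q$.

Put $\pi_i=w_f\{T\ni i:|T|\le r\}$, so that $\sum_i\pi_i\le r$. Let $\eta=\vep^9/(2r^3)$ and $K=\{i:\pi_i>\eta\}$. Call the coloring \emph{good} if
\begin{enumerate}[label=(\alph*),nosep]
\item the elements of $K$ have distinct colors;
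\item the hidden sets have total $w_f$-weight at most $q^{-1/2}$;
\item every block $B$ satisfies $\sum_{i\in B\setminus K}\pi_i\le\vep^4/r$.
\end{enumerate}
These conditions fail with probability at most $r^2/(\eta^2q)$, $8r^2/\sqrt q$ and $(r\eta+r^2/q)r^2/\vep^8$, respectively. The last bound is Markov's inequality for $\sum_B(\sum_{i\in B\setminus K}\pi_i)^2$. For $q\ge\poly(1/\vep)$, the coloring is therefore good with probability at least $1-\vep$. We may also assume $q^{-1/2}\le\vep^4$ and $3(q^{-1/2}\log(eq))^{1/8}\le\vep$.

Fix a good coloring $C$, and apply Theorem~\ref{thm:junta} to $f^C$. We obtain a union $U$ of at most $r$ blocks and a unimodular function $g$ on $U^c$ that is a product across blocks. The function $h=\E[fg\mid x_U]$ satisfies
\[
\beta^*(h^C)\ge\beta^*(f^C)-2\vep .
\]

\emph{Splitting the blocks in $U$.}
Let $T\subseteq U$, and let $T'\subseteq U^c$ be $C$-even. Then either $T\cup T'$ is hidden, or $T'=\varnothing$ and $|T|\le r$. By Lemma~\ref{lem:test}(ii),
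\[
w_h\{T\not\subseteq K\}\le q^{-1/2}+\sum_{i\in U\setminus K}\pi_i\le2\vep^4 .
\]
Apply Lemma~\ref{lem:test}(iii), treating $K\cap U$ as one site. Sets of odd size have weight zero, so the subsets of $K$ contribute nothing to the rejection weight. We obtain
\[
p=p_0(x_{K\cap U})\prod_{i\in U\setminus K}p_i(x_i),\qquad\|h-p\|_2\le(6\vep^4)^{1/4}\le2\vep .
\]

By (a), each block contains at most one element of $K$. Integrate the operator of a block against $p_i/\E|p_i|$ for all its other members $i$. The result is a contraction that depends only on the question of that element. Therefore
\[
\beta^*(p^C)\le\beta^*(p_0)\prod_i\E|p_i|\le\beta^*(p).
\]
For the second inequality, each player $i\notin K$ cancels the phase of $p_i$. Both inequalities are trivial if $p=0$. It follows that $\beta^*(h)\ge\beta^*(f^C)-6\vep$. So there is a matrix element $g'(x_U)$ of a strategy for the individual players in $U$ with
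\[
|\E fgg'|\ge\beta^*(f^C)-7\vep .
\]

\emph{Splitting the other blocks.}
Put $h'=\E[fg'\mid x_{U^c}]$. The union of a nonempty $C$-even subset of $U^c$ with any subset of $U$ is hidden. Hence $\Gamma_C(h')\le q^{-1/2}$ by Lemma~\ref{lem:test}(ii) and (b). Theorem~\ref{thm:scalar} gives
\[
|\E fgg'|\le\bghz(h'^C)\le\bghz(h')+\vep\le\beta^*(f)+\vep .
\]
Thus $\beta^*(f^C)\le\beta^*(f)+8\vep$ for every good $C$. Since $\beta^*(f^C)\le1$ always, $\E_C\beta^*(f^C)\le\beta^*(f)+9\vep$. Rescaling $\vep$ completes the proof.
\end{proof}

\subsection{Sampling the Questions}
After coloring, there are few players, but their question sets are large. We shrink these sets one at a time.

\begin{lemma}\label{lem:sample}
Let $|f|\le1$. Form $\hat f$ by replacing one player's question space with the uniform distribution on $s$ independent samples from it.
\begin{enumerate}[label=(\roman*)]
\item For $\beta\in\{\bcl,\bghz\}$, we have $\E|\beta(\hat f)-\beta(f)|=O(s^{-1/2})$.
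\item For every integer $R\ge2$ there is $s=R^{O(R)}$ such that $\E|\beta^*(\hat f)-\beta^*(f)|=O(R^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_x=f(x,\cdot)$, a vector in the unit ball of $L^2$ over the other players. Optimizing over the chosen player writes each bias as $\sup_N\E_xN(f_x)$. Here $N$ ranges over a family of seminorms that does not depend on the law of $x$. It therefore suffices to bound the deviation of the empirical mean of $N(f_x)$, uniformly in $N$.

(i) The seminorms are $N(v)=|\E vg|$ with $\|g\|_2=1$. Write $|z|=\frac\pi2\E_\omega|\re\omega z|$, with $\omega$ uniform on the unit circle. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} bound the expected deviation by a constant times
\[
\E\Big\|\frac1s\sum_{j=1}^s\pm f_{x_j}\Big\|_2\le s^{-1/2}.
\]

(ii) The seminorms are $N(v)=\max_{\|Z\|\le1}|\langle\psi,(Z\otimes A[v])\xi\rangle|$. By Lemma~\ref{lem:bessel}(i),
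\[
N(v)^2\le\|(I\otimes A[v])\xi\|^2=\langle v,\Sigma v\rangle
\]
for some $\Sigma\ge0$ with $\Tr\Sigma\le1$. Let $\rho=\E f_xf_x^*$, and let $\hat\rho$ be its empirical version. Then $\E\hs{\hat\rho-\rho}\le s^{-1/2}$.

Let $\Pi$ project onto the eigenvalues of $\rho$ that are at least $1/R$. The true mean of $N(\Pi^\perp f_x)$ is at most $R^{-1/2}$. Its empirical mean is at most $(1/R+\hs{\hat\rho-\rho})^{1/2}$.

It remains to treat $N(\Pi f_x)$. Divide the unit ball of the range of $\Pi$ into $M=R^{O(R)}$ cells of diameter at most $R^{-1/2}$. The empirical cell frequencies have expected $\ell^1$ error at most $\sqrt{M/s}$. Every $N$ is $1$-Lipschitz and at most $1$ on this ball, so $s=R^2M$ suffices.
\end{proof}

\subsection{The Estimation Algorithm}
\begin{parameterbox}
Take $q=q_0$ from Theorem~\ref{thm:color}. For $\bcl$ and $\bghz$, put
\[
s=\lceil q^2/\vep^2\rceil,\qquad k=\lceil2q/\vep\rceil,\qquad Q=\lceil qs\log(k)/\vep^2\rceil .
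\]
For $\beta^*$, take $s$ from Lemma~\ref{lem:sample}(ii) with $R=\lceil2q^2/\vep^2\rceil$.
\end{parameterbox}

\begin{protocol}[Bias estimator]\label{prot}\leavevmode
\begin{enumerate}
\item Draw a random coloring with blocks $B_1,\dots,B_q$, and draw independent question tuples $x^1,\dots,x^s$. They define a $q$-player game with uniform questions in $[s]$, namely
\[
\hat f(j_1,\dots,j_q)=f(x^{j_1}_{B_1},\dots,x^{j_q}_{B_q}).
\]
\item For $\bcl$ or $\bghz$, query $Q$ independent uniform entries of $\hat f$. Output the largest absolute empirical payoff of a strategy on $[s]^q$ whose answers are signs or $k$-th roots of unity, respectively.
\item For $\beta^*$, query all $s^q$ entries and output $\beta^*(\hat f)$.
\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Theorem~\ref{thm:color} gives $\E|\beta(f^C)-\beta(f)|\le\vep$. The samples for different blocks are independent. So $q$ applications of Lemma~\ref{lem:sample} give $\E|\beta(\hat f)-\beta(f^C)|=O(\vep)$.

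In step 2, rounding phases to $k$-th roots of unity changes a payoff by $O(q/k)=O(\vep)$. There are at most $k^{qs}$ strategies to compare. By Hoeffding's inequality and a union bound, the largest error among their empirical payoffs has expectation $O(\vep)$.

In all three cases, the output of Protocol~\ref{prot} has expected error $O(\vep)$. After rescaling $\vep$, Markov's inequality gives error at most $\vep$ with probability at least $2/3$. The median of $O(\log(2/\delta))$ independent runs fails with probability at most $\delta$. Each run makes $Q=\poly(1/\vep)$ queries for $\bcl$ and $\bghz$, and $s^q=2^{\poly(1/\vep)}$ queries for $\beta^*$. All queries are nonadaptive.
\end{proof}

\end{document}
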